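# Tight Cost Bounds for Max-Cut Relaxations in Graph Neural Networks That Are Equivariant by Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network that outputs dual-feasible solutions can replace the semidefinite programming (SDP) solver in branch and bound for Max-Cut. Chen et al. (2026) give such a network with layers of cost $O(n^2+ne)$ on graphs with $n$ vertices and $e$ edges, and they leave triangle inequalities open. We study how cheap such networks can be in the worst case. Our model, *table programs*, describes networks that are equivariant by construction. It allows arbitrary message passing over index sets built by joins, selection, deduplication and set pooling, with no limit on depth or width.

For every integer $t\ge1$, on unweighted graphs with $e=\Theta(n^{1+1/t})$, a table program needs a layer of size $\Omega(ne)$ to come within any constant factor below 2 of the SDP bound. This holds even if a final eigenvalue correction is free. Layers of size $O(ne)$ suffice for factor $1+\varepsilon$, and size $O(e)$ suffices with random node features. Without such features, layers of size $O(e)$ force $2^{\Omega(n)}$ branch-and-bound nodes on some bounded-degree graphs whose SDP bound is tight at the root. With triangle inequalities, the layer size needed by programs without set pooling to reach a small additive error is $\Theta(n^3)$, already on graphs with signed weights and $O(n^{1+\delta})$ edges. The lower bounds use no complexity assumption.

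## 1 Introduction

Exact Max-Cut solvers spend most of their time bounding subproblems by *semidefinite programming* (SDP). Chen, Qian, Morris, Lodi and Li [7] replace this step by a *graph neural network* (GNN). Their network predicts a dual vector, and an eigenvalue shift makes that vector feasible, so the search remains exact.

The benefit depends on the cost of the network. Chen et al. lower the cost of a layer from the $O(n^3)$ of Qian and Morris [19] to $O(n^2+ne)$. This is still $n$ times the cost of ordinary message passing. Their experiments also show a large advantage for a classical solver that uses triangle inequalities, and they propose bringing these inequalities into the network.

Two questions follow. Can a better equivariant architecture remove the factor $n$? Can a sparsity-aware architecture handle triangle inequalities? Expressivity results for individual architectures do not settle either question. A new design might store only a few well-chosen vertex tuples, rewire the graph, or coarsen it, and so leave the usual Weisfeiler–Leman (WL) hierarchy.

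**Contributions.** We define a model that permits all of these devices and charges only for the size of the largest layer. Within it, we prove the following.

1. Approximating the SDP bound within a constant factor below 2 costs $\Omega(ne)$ on unweighted graphs with $e=\Theta(n^{1+1/t})$, for every integer $t\ge1$. Factor 2 is attained by the trivial bound $e$ (Theorem 3.1).
2. The same bound holds for connectivity, bipartiteness and detecting a $(2t+1)$-cycle. For Max-Cut, connectivity and bipartiteness, cost $n^{2-\delta}$ is needed at polylogarithmic degree (Corollary 3.2).
3. Saving a factor $r$ in cost can force $2^{\Omega(r)}$ branch-and-bound nodes, even when the SDP bound is tight at the root (Corollary 3.3).
4. Without set pooling, approximating the SDP with triangle inequalities costs $\Omega(n^3)$ on sparse graphs with signed weights (Theorem 3.4).
5. The bounds $ne$ and $n^3$ are attained. For the basic SDP with nonnegative weights, random node features reduce the cost to $O(e)$ (Theorem 3.5).

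*In this model and at these densities, the layer cost of Chen et al. is optimal, and its extra factor $n$ is the price of never breaking symmetry.*

### 1.1 Related work

**GNNs for SDPs.** Qian and Morris [19] show that certain first- and second-order refinements cannot represent SDP solutions, while a refinement of 2-FWL type can. Chen et al. [7] give a sparse variant for Max-Cut, related to the local WL algorithms of Morris et al. [15]. Zhang et al. [23] separate local second-order refinements from 2-FWL. These results concern fixed update rules. Ours let the network build its own index sets, of any arity.

**Symmetric computation.** Symmetric circuits admit unconditional lower bounds [3, 8]; see also [24] on hardness for permutation-invariant networks. A circuit fixed for all $n$-vertex graphs has $\Theta(n^2)$ inputs, so its size does not reflect sparsity. Choiceless polynomial time [6, 9, 17] and Deep WL [12] do adapt to the input, but are usually studied up to polynomial overhead. To our knowledge, a tight superlinear bound for connectivity or Max-Cut approximation on sparse graphs was not known in a model of this kind. Our cost measure follows the practice of measuring query plans by their intermediate results.

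**Random features.** Random node features increase expressivity [1, 21], and random projections give fast SDP solvers [5]. Our upper bounds adapt the matrix-exponential methods of [5, 13].

**Proof techniques.** We use covering graphs as in Angluin [4], least supports as in [6, 9], and the parity gadgets of Cai, Fürer and Immerman [10]. The sliding windows in Appendix A.5 follow the graphs of Praeger and Xu [18]. The role of nonnegativity there parallels its role in Roberson and Seppelt [20].

### 1.2 Background

**Max-Cut and its relaxation.** Let $G$ have edge weights $w$ and Laplacian $L$. Its maximum cut is $\mathrm{MC}(G)=\frac14\max_{x\in\{\pm1\}^n}x^\top Lx$. The relaxation of [11] is

$$\mathrm{SDP}(G)=\tfrac14\max\{\langle L,X\rangle: X\succeq0,\ X_{ii}=1\}=\tfrac14\min\Big\{\sum_i y_i:\mathrm{Diag}(y)\succeq L\Big\}.$$

**Triangle inequalities.** For distinct $i,j,k$ and signs $s_i,s_j,s_k$, every cut matrix satisfies $1+s_is_jX_{ij}+s_is_kX_{ik}+s_js_kX_{jk}\ge0$. We write these inequalities as $1+\langle T_\ell,X\rangle\ge0$. Adding all of them defines $\mathrm{SDP}_\triangle(G)$.

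**Radial projection.** Given $y$ and multipliers $\lambda_\ell\ge0$, let $S=\mathrm{Diag}(y)-L-\sum_\ell\lambda_\ell T_\ell$. Following [7], add $\max\{0,-\lambda_{\min}(S)\}$ to every $y_i$. The *projected bound* is then $\frac14(\sum_i y_i+\sum_\ell\lambda_\ell)$, and it is at least $\mathrm{MC}(G)$. For the basic SDP, all multipliers are zero. We never charge for the projection.

## 2 A cost model for equivariant networks

GNNs are implemented with feature arrays and with index arrays along which features are gathered and scattered. Our model follows this practice.

The state of a *table program* consists of *tables* and *index maps* between them. A table is a finite set of rows, each carrying a feature from an arbitrary set. There are three initial tables:

- the vertex set $V$, with a constant feature;
- the set $E$ of ordered adjacent pairs, with their weights and the two endpoint maps;
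- a one-row table $\star$.

Identity maps, maps to $\star$ and compositions are always available. The operations are as follows. New rows start with a constant feature.

1. **Message passing.** Given $f:X\to Y$, update each $x$ from its own feature and that of $f(x)$. Alternatively, update each $y$ from its own feature and the multiset of features on $f^{-1}(y)$. The update function is arbitrary.
2. **Selection and concatenation.** Form the subtable of rows whose features lie in a given set, or form a disjoint union $X\sqcup Y$, with the inclusion maps. Maps $X\to Z$ and $Y\to Z$ combine into a map $X\sqcup Y\to Z$.
3. **Join.** Given $f:X\to Z$ and $g:Y\to Z$, form $\{(x,y):f(x)=g(y)\}$ with its projections. For $Z=\star$ this is the Cartesian product.
4. **Deduplication.** Given maps $f_j:X\to Z_j$, form the table of distinct tuples $(f_1(x),\dots,f_m(x))$, with the map from $X$ and the maps to the $Z_j$.
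5. **Set pooling.** Given $f:R\to X$ and $g:R\to Z$, form the table of distinct sets $g(f^{-1}(x))$, with the map from $X$.

The program chooses its next operation, and when to stop, from the feature of $\star$. It returns a number on $\star$ or a dual vector on $V$. It may also return triangle multipliers and their signs, on a table with three maps to $V$.

The **cost** of a run is the number of rows in its largest table. Depth, width, precision and the work inside update functions are free. We sometimes allow $r$ *marked* vertices, which receive arbitrary initial features and may be chosen with full knowledge of the graph.

Ordinary message passing, with or without a virtual node, costs $O(n+e)$. Full attention costs $O(n^2)$. The sparse layer of [7] joins $V\times V$ with $E$ and costs $O(n^2+ne)$, while their dense layer costs $O(n^3)$. Joins and selection also express higher-order networks on selected tuples, and rewiring along walks. Set pooling merges rows with equal neighborhoods, and it creates nested sets as in choiceless computation. No operation can break a tie between indistinguishable rows.

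## 3 The cost of feasible bounds

All proofs are in Appendix A.

### 3.1 The basic relaxation

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/4)$ and an integer $t\ge1$. There is $c>0$ such that, for all large $N=2^m-1$ and all integers $r\ge0$, some unweighted $N$-regular graph $G$ with $n=\Theta((r+1)N^t)$ vertices has the following properties.*

1. *$\mathrm{MC}(G)=\mathrm{SDP}(G)\le(\frac12+\varepsilon)e$.*
2. *Every table program that has cost below $c\,ne/(r+1)$ on $G$, with at most $r$ marked vertices, has projected bound at least $(1-\varepsilon)e$ for the basic SDP.*

For $r=0$ we have $e=\Theta(n^{1+1/t})$, and the lower bound is $\Omega(ne)$.

The graph is built from quotients of the $N$-dimensional hypercube by subcodes of a BCH code. Some components are bipartite, and the others are far from bipartite. They differ only in codewords of weight at least $2t+1$. To see such a codeword, a program must compare two rows that together span $2t+1$ directions. One of the rows then spans $t+1$ directions, and by symmetry its table has $\Omega(nN^{t+1})$ rows. Since BCH codes are nearly perfect, this is $\Omega(ne)$ when $r=0$. The main difficulty is to show that set pooling gives no shortcut.

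**Corollary 3.2.** *Consider table programs that decide connectivity, decide bipartiteness, or output a number between $\mathrm{MC}$ and $(2-\varepsilon)\mathrm{MC}$ for a fixed $\varepsilon>0$. The following worst-case bounds hold on unweighted graphs for infinitely many $n$.*

1. *For each integer $t\ge1$, the cost is $\Omega(ne)=\Omega(e^{2-1/(t+1)})$ on graphs with $e=\Theta(n^{1+1/t})$. The same holds for detecting a cycle of length $2t+1$.*
2. *For each $\delta\in(0,1/2)$, the cost is at least $n^{2-\delta}$ on graphs of degree $(\log n)^{O(1/\delta)}$.*

The exponent for cycles is that of the algorithm of Alon, Yuster and Zwick [2].

### 3.2 Branch and bound

Branching breaks symmetry, so one might hope that it compensates for a cheap network. We consider solvers that branch on $x_i=\pm x_j$ and bound the contracted graph, as in [7]. A node is pruned when its bound is less than the incumbent value plus one.

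**Corollary 3.3.** *On the graph of Theorem 3.1, suppose that each node is bounded by the projected basic SDP bound of a table program of cost below $c\,ne/(r+1)$. Then the tree has at least $2^{\lfloor r/2\rfloor}$ nodes, for every branching rule and even with an optimal incumbent.*

Fixing a large $N$ and letting $r$ grow gives the following. For each constant $K$, programs of cost at most $Ke$ need $2^{\Omega(n)}$ nodes on a bounded-degree family whose SDP bound is tight at the root.

### 3.3 Triangle inequalities

**Theorem 3.4.** *For every integer $s\ge1$ there are $c>0$ and arbitrarily large graphs $G$, with signed integer weights and $e=O(n^{1+1/s})$, with the following property. Every table program without set pooling whose cost on $G$ is below $cn^3$ has projected bound at least*

$$\mathrm{SDP}_\triangle(G)+c\|w\|_1,$$

*whatever triangle multipliers it returns. The same inequality holds for the number returned by any such program that is an upper bound on $\mathrm{MC}$ for all graphs.*

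For $s\ge2$ we have $n^2+ne=o(n^3)$. Thus the sparse layers of [7] cannot approximate the strengthened relaxation to arbitrary accuracy, at any depth or width.

### 3.4 Matching upper bounds

**Theorem 3.5.** *Let $\varepsilon\in(0,1/2)$. In parts 1 and 2, assume positive edge weights and no isolated vertices.*

1. *A program of cost $O(ne)$ returns a dual-feasible $y$ with bound at most $(1+\varepsilon)\mathrm{SDP}(G)$. It uses $O(\varepsilon^{-3}\log^2n)$ operations and $O(1)$ real numbers per row.*
2. *With independent Gaussian vertex features, cost $O(e)$ suffices with probability at least $1-1/n$. Depth and width are polynomial in $\varepsilon^{-1}\log n$.*
3. *For arbitrary weights, a program of cost $O(n^3)$ has projected bound at most $\mathrm{SDP}_\triangle(G)+\varepsilon$.*

*None of these programs uses set pooling.*

## 4 Conclusion

For table programs, at the densities and accuracies above, the basic Max-Cut SDP costs $\Theta(ne)$. Without set pooling, the SDP with triangle inequalities costs $\Theta(n^3)$. A network with a better worst-case guarantee must leave the corresponding model. For the basic SDP, random features are one way to do so, and radial projection keeps the bound valid for every random draw.

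**Limitations and possible future directions.** The model does not cover routines that use a vertex order internally, even if their output is equivariant. Examples are union-find, fast matrix multiplication, and eigensolvers called before the final projection. The hard graphs are highly symmetric, so the bounds say nothing about typical random instances. We prove the tight bound $\Omega(ne)$ only at densities $n^{1+1/t}$. In Theorem 3.4 the error constant depends on $s$, and we do not know whether set pooling can lower the cost.

## A Omitted proofs

### A.1 Graphs that look like a hypercube

Let $N\ge8t$ and $\Omega=\mathbb F_2^N$. Write $|u|$ for Hamming weight and $1_i,1_J$ for indicator vectors. A linear code $C\subseteq\Omega$ is *good* if

- its minimum distance is at least $2t+1$, and
- each coset contains at most $5N/(8(t+1))$ words of weight $t+1$.

Linear subcodes of good codes are good. The *coset graph* $\Omega/C$ joins $v$ to $v+1_i$ for every $i$.

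A graph is *$(N,t)$-cubical* if it is a disjoint union of coset graphs of good codes and has $n_0\ge4(N+1)^t$ vertices. Each ball of radius $t$ in it is a bijective image of a Hamming ball, and so has at most $n_0/4$ vertices.

**Lemma A.1.** *In the coset graph of a good code, suppose that $x$ has at least $N-t$ neighbors within distance $t$ of $a$. Then $x$ is within distance $t-1$ of $a$.*

*Proof.* Otherwise every word in the coset $x+a$ has weight at least $t$. If $x+1_i$ is within distance $t$ of $a$, then $i$ lies in the support of a word of weight $t$ or $t+1$ in this coset. At most one word has weight $t$. So there are at most $t+5N/8<N-t$ such $i$. ∎

We use three classical facts [14, Chapters 7 and 9]. Let $F=\mathbb F_{2^m}$, and index the $N=2^m-1$ coordinates by $F\setminus\{0\}$.

- The BCH code $\{u:\sum_iu_i\,(i,i^3,\dots,i^{2t-1})=0\}$ has minimum distance at least $2t+1$.
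- For fixed $t$ and large $m$, its minimum distance equals $2t+1$.
- (Weil–Carlitz–Uchiyama.) If $g\in F[x]$ has odd degree, then $|\sum_{x\in F}(-1)^{\mathrm{Tr}\,g(x)}|\le(\deg g-1)2^{m/2}$.

**Lemma A.2.** *For large $N=2^m-1$ and $1\le t\le N^{1/4}$, there are connected coset graphs $G^{\rm odd}$ and $G^{\rm bip}$ of good codes, with $\nu=2(N+1)^t$ and $2\nu$ vertices. The graph $G^{\rm bip}$ is bipartite, and*

$$\mathrm{MC}(G^{\rm odd})=\mathrm{SDP}(G^{\rm odd})\le\tfrac12(1+N^{-1/6})\,e(G^{\rm odd}).$$

*For fixed $t$ and large $N$, we can also require that $G^{\rm odd}$ contains a $(2t+1)$-cycle.*

*Proof.* Choose independent uniform bits $f_i$, and put $s_i=(i,i^3,\dots,i^{2t-1},f_i)\in F^t\times\mathbb F_2$. Let $C$ be the kernel of $u\mapsto\sum_iu_is_i$, and let $G^{\rm odd}$ be the Cayley graph of $F^t\times\mathbb F_2$ with generators $s_i$.

Within a coset of the BCH code, words of weight $t+1$ have disjoint supports, since two overlapping ones would differ in at most $2t$ places. So there are at most $N/(t+1)$ of them, and their parities $\sum_iu_if_i$ are independent. By Hoeffding's inequality, $C$ fails to be good with probability at most $2(N+1)^t\exp(-N/(32(t+1)))=o(1)$.

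The adjacency eigenvalues are $\sum_i(-1)^{\mathrm{Tr}\,g(i)+bf_i}$, where $b\in\mathbb F_2$ and $g$ is a linear combination of $x,x^3,\dots,x^{2t-1}$. For $b=0$ and $g\ne0$, their absolute value is at most $2t\sqrt{N+1}\le N^{5/6}$. For $b=1$, all have absolute value at most $N^{5/6}$, except with probability $2(N+1)^t\exp(-N^{2/3}/2)=o(1)$.

Hence $G^{\rm odd}$ is connected and nonbipartite, and it equals $\Omega/C$. Its smallest adjacency eigenvalue $\lambda$ has a character, which is a $\pm1$ vector, as an eigenvector. This cut matches the dual solution $y_i=N-\lambda$, which proves the displayed claim.

Let $G^{\rm bip}$ be the coset graph of the even-weight subcode of $C$. That subcode has index two.

Finally, a fixed BCH word of weight $2t+1$ lies in $C$ with probability $1/2$. Its partial sums then form a $(2t+1)$-cycle. ∎

### A.2 Frames, blocks and supports

Fix an $(N,t)$-cubical graph $G_0$ with vertex set $V_0$. Two vertices are *distant* if their distance exceeds $t$ or they lie in different components.

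The *shapes* are the empty set, the cubes $Q_k=\mathbb F_2^k$ for $0\le k\le t$, and the pair $D=\{1,2\}$. A *frame* of shape $Q_k$ is a map $z\mapsto v+\sum_jz_j1_{i_j}$ into $V_0$ with distinct directions $i_j$. A frame of shape $D$ is an ordered distant pair. There is one empty frame. Frames are injective, and their images are called *cells*. Write $\mathrm{Fr}(\sigma)$ for the frames of shape $\sigma$.

The *face maps* between shapes are the empty maps, the maps $Q_j\to Q_k$ of the form just described, and the injections $Q_0\to D$ and $D\to D$. We have the following facts.

- **(F1)** The intersection of two cells is a cell.
- **(F2)** The frames with image inside $\mathrm{im}\,\varphi$ are exactly the $\varphi\iota$ with $\iota$ a face map.
- **(F3)** Let $\iota:\tau\to\sigma$ be a face map and $\psi\in\mathrm{Fr}(\tau)$. The number of $\varphi$ with $\varphi\iota=\psi$ is positive and depends only on $\iota,N,t,n_0$. Every cell of shape $\sigma$ that contains $\mathrm{im}\,\psi$ is the image of such a $\varphi$.

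Indeed, cubes through a common vertex lie in a ball of radius $t$, where they meet as in $\Omega$. A cube contains no distant pair. All balls of radius $t$ have the same size.

A *block* is a set $\mathrm{Fr}(\sigma)/H$, where $H$ is a group of face maps $\sigma\to\sigma$ acting by precomposition. Its row $[\varphi]$ has cell $\mathrm{im}\,\varphi$. A map $\mathrm{Fr}(\sigma)/H\to\mathrm{Fr}(\tau)/K$ is *basic* if it has the form $[\varphi]\mapsto[\varphi\iota]$. By (F3), a basic map is onto, and its fibers have a common size that depends on $G_0$ only through $N,t,n_0$. Since frames are injective,

$$[\varphi\iota]=[\varphi\iota']\text{ in }\mathrm{Fr}(\tau)/K\iff\iota'\in\iota K.\tag{1}$$

Blocks of cube shape are also defined in the hypercube $\Omega$. Let $W$ be the group generated by its translations and coordinate permutations. Let $S$ be a nonempty subset of such a block. A subcube $P$ *supports* $S$ if

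- the pointwise stabilizer $W_P$ of $P$ preserves $S$, and
- each cell of $S$ lies, together with $P$, in a subcube of dimension at most $t$.

**Lemma A.3.** *If $P$ and $P'$ support $S$, then $P\cap P'$ is nonempty and supports $S$.*

*Proof.* Let $I,I'$ be the direction sets. Translate so that $0\in P$, and choose $p\in P'$. Both $0$ and $p$ are within distance $t$ of any vertex in a cell of $S$, so $|p|\le2t$.

Suppose the cubes are disjoint. Then $p_i=1$ for some $i\notin I\cup I'$. Choose $j\notin I\cup I'$ with $p_j=0$, and let $\theta$ swap coordinates $i$ and $j$. Then $\theta\in W_P$, and $u\mapsto p+\theta(p+u)$ lies in $W_{P'}$. Their product is translation by $1_i+1_j$.

Conjugating by $W_P$ and multiplying, we find that $S$ is invariant under all even-weight translations supported outside $I$. One of these has weight $2t+2$. This is impossible, since all cells of $S$ lie in a ball of radius $t$.

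So we may assume $0\in P\cap P'$. The symmetric groups on the overlapping sets $[N]\setminus I$ and $[N]\setminus I'$ generate the symmetric group on their union, which is $W_{P\cap P'}$. The second condition passes to subcubes. ∎

The next lemma shows that passing to a coset graph creates no accidental equality between sets. Let $\pi:\Omega\to\Omega/C$ be the projection for a good code. Every cube frame lifts along $\pi$, and two lifts differ by a codeword.

**Lemma A.4.** *Let $S,S'$ be subsets of one block of $\Omega$, supported by $P,P'$. If $\pi(S)=\pi(S')$, then $S'=S+c$ for some $c\in C$.*

*Proof.* Let $P,P'$ have direction sets $I,I'$ and dimensions $k,k'$. By symmetry, assume $k\le k'$. Fix $a\in P'$, and let $U$ be the union of the cells of $S$.

Each row of $S$ has a translate by a codeword in $S'$. So for each $u\in U$ there is $c(u)\in C$ such that $u+c(u)$ lies in a cell of $S'$. This point is within distance $t-k'$ of $P'$ and within distance $t$ of $a$. The latter condition determines $c(u)$ uniquely. We show that $c(u)$ is constant.

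Write $u=p+1_J$ with $p\in P$ and $J\cap I=\emptyset$, so that $k+|J|\le t$. By invariance under $W_P$, the set $U$ contains $p+1_{J'}$ for every $J'$ of the same size that avoids $I$.

If $i\in J$, then $x=u+1_i$ therefore has at least $N-t$ neighbors in $U$. By Lemma A.1, $|x+c+a|\le t-1$ for some $c\in C$. By uniqueness, all these neighbors have the same codeword $c$. Exchanging one element of $J$ at a time shows that $c=c(p+1_J)$ depends only on $p$ and $|J|$.

We have $|p+c+a|\le2t$. As $N\ge5t$, we may choose $J$ to avoid $I$, $I'$ and the support of $p+c+a$. Then

$$\mathrm{dist}(p+c,P')\le\mathrm{dist}(p+c+1_J,P')\le t-k'.$$

For two vertices of $U$, with data $(p_1,c_1)$ and $(p_2,c_2)$, it follows that

$$|c_1+c_2|\le|p_1+p_2|+|(p_1+c_1)+(p_2+c_2)|\le k+2(t-k')+k'\le2t.$$

Hence $c_1=c_2$, and $S+c\subseteq S'$ for a single $c$. The map $\pi$ is injective on $S'$, whose cells lie in a ball of radius $t$. So equality holds. ∎

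### A.3 Cheap programs cannot see the code

**Proposition A.5.** *Let $G=G_0\sqcup G_1$. Suppose $G_0$ is $(N,t)$-cubical, with $n_0$ vertices, unit weights and a constant initial feature. The weights and features of $G_1$ are arbitrary. If a program has cost below*

$$B=n_0\,2^{-t}\binom N{t+1}$$

*on $G$, then all vertices of $G_0$ receive the same final feature. Moreover, the final feature of $\star$ is unchanged if $G_0$ is replaced by another $(N,t)$-cubical graph on $n_0$ vertices.*

*Proof.* Call a state *regular* if every table is a disjoint union of blocks, features are constant on blocks, and every index map is basic on each block. The *description* of the state lists the shapes, groups, face maps and features.

The initial state is regular. The vertices and ordered edges of $G_0$ form the blocks $\mathrm{Fr}(Q_0)$ and $\mathrm{Fr}(Q_1)$. Every other row is a block of empty shape.

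We show that each operation keeps the state regular without splitting existing blocks, and that the new description is determined by the old one and $N,t,n_0$. The only exception will be a join whose description forces at least $B$ rows. This proves both claims.

For message passing, this follows from the constant fiber sizes. For selection and concatenation, it is immediate.

**A principle for quotients.** Suppose each row of a union of blocks has a key. Call the keys *anchored* if the following two conditions hold.

- On each block, the key of $[\varphi]$ depends only on a restriction $\psi=\varphi\iota$, called its anchor.
- For any two blocks, anchors $\psi_1,\psi_2$ give equal keys exactly when $\psi_2=\psi_1\theta$ for some $\theta$ in a set $\Theta_{12}$ of bijective face maps.

Here $\iota$ and $\Theta_{12}$ must be determined by the description and $N,t,n_0$.

In this case $\Theta_{11}$ is a group, and the keys of the first block form the block $\mathrm{Fr}(\tau)/\Theta_{11}$, where $\tau$ is the anchor's shape. Two blocks have equal or disjoint sets of keys. So the distinct keys form a union of blocks, and the map from rows to keys is basic on each block.

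**Deduplication.** The key of $[\varphi]$ is $([\varphi\iota_1],\dots,[\varphi\iota_m])$. Restrict $\varphi$ to the smallest face containing the images of all $\iota_j$. By (F1) and (F2), the resulting cell is the smallest cell containing the cells of the key's entries. So the key determines this cell. Equal keys therefore have anchors that differ by a bijective face map $\theta$, and by (1) equality depends only on $\theta$. The keys are anchored, and the maps to their entries are basic.

**Join.** Consider blocks of shapes $\sigma,\sigma'$ that map, under $f$ and $g$, onto a common block of shape $\tau$. The two cells of a joined row lie in a common cell in each of these cases:

- $\sigma=\tau$ or $\sigma'=\tau$;
- $\sigma=\sigma'=Q_0$;
- $(\tau,\sigma,\sigma')=(Q_j,Q_k,Q_l)$ with $k+l-j\le t$.

In these cases every joined row has the form $([\chi\iota],[\chi\iota'])$ for a frame $\chi$ of some shape $\rho$. By (1), whether $f([\chi\iota])=g([\chi\iota'])$ depends only on $(\rho,\iota,\iota')$. Take one copy of $\mathrm{Fr}(\rho)$ for each triple that qualifies. The joined rows are a deduplication of the union of these copies, which was treated above.

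In all other cases we count rows. By (F3), each choice of a $\tau$-cell, a $\sigma$-cell containing it and a $\sigma'$-cell containing it gives a different joined row. There are three cases.

- If the shapes are $(Q_j,Q_k,Q_l)$ with $t<k+l-j\le2t$, the count is at least
$$n_02^{-j}\binom Nj\binom{N-j}{k-j}\binom{N-j}{l-j}\ge n_02^{-t}\binom N{k+l-j}\ge B.$$
- If $\tau=\emptyset$, both other shapes are nonempty and one differs from $Q_0$. The count is at least $n_0\cdot n_0N/2\ge B$.
- Otherwise $\tau=Q_0$, one shape is $D$, and the other differs from $Q_0$. The count is at least $n_0\cdot(3n_0/4)\cdot N\ge B$.

**Set pooling.** A subset of $Z$ is determined by its intersections with the blocks of $Z$. We can pool each intersection separately and then deduplicate. So assume that $Z$ is one block, of shape $\tau$.

On a block of $X$ of shape $\sigma$, the key $S(\varphi)$ is a union of sets

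$$\{[\chi\kappa]:\chi\in\mathrm{Fr}(\rho),\ \chi\iota=\varphi\}.\tag{2}$$

The description lists the shapes $\rho$ and the face maps $\iota:\sigma\to\rho$ and $\kappa:\tau\to\rho$. If the list is empty, then $S=\emptyset$. If it is nonempty and $\sigma$ or $\tau$ is empty, then $S=Z$. These *trivial* keys have the empty anchor. We treat the other keys in three cases.

*Case 1: $\sigma$, $\tau$ and all $\rho$ are cubes.* Call such a set *local*. Its cells lie in a ball of radius $t$, so it is not trivial.

For a lift $\tilde\varphi$, the same formulas define a set $\tilde S(\tilde\varphi)$ in $\Omega$. It projects onto $S(\varphi)$ and is supported by $\mathrm{im}\,\tilde\varphi$. By Lemma A.3, it has a least supporting cube.

The map $\tilde S$ commutes with $W$, and $W$ is transitive on frames of shape $\sigma$. So the least supporting cube is $\mathrm{im}(\tilde\varphi\iota_0)$ for a fixed face map $\iota_0$, and $\tilde S(\tilde\varphi)$ depends only on $\tilde\varphi\iota_0$. Take $\varphi\iota_0$ as the anchor.

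By Lemma A.4, two local sets are equal exactly when they lie in one component and their anchors have lifts with equal lifted sets. Such lifts have the same image, so they differ by a bijective face map $\theta$. Which $\theta$ give equality is a property of $\Omega$ alone. So local sets are anchored.

*Case 2: $\tau$ is a cube and some $\rho$ is $D$.* Then $Z=V_0$, and $\sigma$ is $Q_0$ or $D$.

Let $\sigma=Q_0$, with $\varphi$ the vertex $v$. Each set (2) is a sphere of radius at most $t$ around $v$, or the set of vertices distant from $v$. So $S$ is local, the complement of a local set, or $V_0$, and the description determines which. Complements inherit their anchors from Case 1.

Let $\sigma=D$. Then $S$ is one vertex of the pair, which is local after restricting the frame, or it is the whole pair, with anchor $\varphi$.

Keys of different kinds never coincide. A local set has at most $n_0/4$ vertices, and its complement has at least $3n_0/4$. A local set of vertices lies in one cube or has at least $N-t$ elements, so it is not a distant pair.

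*Case 3: $\tau=D$.* Then every $\rho$ is $D$. If $\sigma=D$, every row of $S$ has cell $\mathrm{im}\,\varphi$. If $\sigma=Q_0$, then $S$ consists of the rows $[(v,u)]$, the rows $[(u,v)]$, or both, over all $u$ distant from $v$.

In both cases $S$ is nontrivial, and $\mathrm{im}\,\varphi$ is the intersection of its cells. For frames with the same image, (1) shows that equality of keys is decided by the description. So $\varphi$ is an anchor.

All keys are anchored, which completes the induction. ∎

### A.4 Proofs of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* Let $M=\lceil4/\varepsilon\rceil$. Let $G$ consist of $r+1$ copies of $G^{\rm bip}$ and $M(r+1)$ copies of $G^{\rm odd}$, so that $n=(M+2)(r+1)\nu$. Both $\mathrm{MC}$ and $\mathrm{SDP}$ add over components. The bipartite components hold at most an $\varepsilon/2$ fraction of the edges. Lemma A.2 now gives part 1.

Let $G_0$ be the union of the components with no marked vertex. It contains a copy of $G^{\rm bip}$ and has $n_0\ge n-2r\nu\ge(1-\varepsilon)n$ vertices. So it is cubical, and

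$$B=\Omega(nN^{t+1})=\Omega(ne/(r+1)).$$

Below this cost, Proposition A.5 shows that $y$ is constant on $G_0$. It remains constant after radial projection, say with value $y_0$. Testing $\mathrm{Diag}(y)\succeq L$ on the bipartition vector of the copy of $G^{\rm bip}$ gives $y_0\ge2N$. All other entries satisfy $y_i\ge L_{ii}\ge0$. The projected bound is thus at least $n_0N/2\ge(1-\varepsilon)e$. ∎

The approximation gap does not depend on $G$ being disconnected. Add a vertex adjacent to all others. It is a block of empty shape, and its edges to $G_0$ form two blocks of shape $Q_0$. The initial state is still regular, so the same proof applies. The SDP value grows by at most $n=o(e)$.

*Proof of Corollary 3.2.* Apply Proposition A.5 to $G^{\rm bip}$ and to two disjoint copies of $G^{\rm odd}$. Both have $n=4(N+1)^t$ vertices. They differ in connectivity and bipartiteness, and their maximum cuts are $e$ and $(\frac12+o(1))e$.

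For fixed $t$, they also differ in containing a $(2t+1)$-cycle, and $B=\Theta(N^{2t+1})=\Theta(ne)$. For part 2, take $t=\lfloor N^{\delta/2}\rfloor$. Then $N\le(\log n)^{2/\delta}$ and $B\ge n\,(N/(2t+2))^t=n^{2-\delta/2-o(1)}$. ∎

*Proof of Corollary 3.3.* At depth at most $r/2$, branching has touched at most $r$ components. Let $G_0$ consist of the others. As above, $G_0$ contributes at least $(1-\varepsilon)e$ to the projected bound.

The remaining dual entries, together with the constant produced by contraction, bound a cut of the touched components from above. Their contribution is therefore nonnegative. For large $N$ the node's bound exceeds $\mathrm{MC}(G)+1$. So no node of depth at most $r/2$ is pruned. ∎

### A.5 Proof of Theorem 3.4

**The graphs.** Take three *hubs* $1,2,3$, and join each pair by two *strands*. Give each hub $s$ variables and each strand $2s$ private variables. For a strand between $u$ and $v$, list the variables of $u$, then its private variables, then those of $v$.

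The *positions* on the strand are the windows of $s$ consecutive variables in this list. The first and last windows are the hubs themselves. Consecutive windows are *adjacent*, and together contain $s+1$ variables.

Fix $b\in\mathbb F_2^3$. A *state* of an inner position is a bit. A state of hub $u$ assigns a bit to each of its four strands, with total parity $b_u$. Write $a_f$ for the bit of state $a$ on strand $f$.

For $q\ge1$, the graph $Y_b$ has a vertex $o$ and vertices $(u,a,g)$. Here $u$ is a position, $a$ is one of its states, and $g$ assigns values in $\mathbb Z_q$ to the variables of $u$. Put $z_{u,a,g}=(x_o+x_{u,a,g})/2$.

For adjacent positions $u,v$ on $f$ and an assignment to their $s+1$ variables, which we suppress, form the penalty

$$\sum_{p\in\{u,v\}}\Big(\sum_az_{p,a}-x_o\Big)^2+\sum_{\beta\in\mathbb F_2}\Big(\sum_{a:\,a_f=\beta}z_{u,a}-\sum_{a:\,a_f=\beta}z_{v,a}\Big)^2.$$

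Let $x^\top Px$ be four times the sum of all these penalties, and give $\{i,j\}$ the integer weight $P_{ij}$. Then $Y_b$ has $\Theta(q^s)$ vertices, and its number of edges and total absolute weight are $O(q^{s+1})$. For $X$ with unit diagonal,

$$\langle L,X\rangle=\gamma-\langle P,X\rangle,\qquad\gamma=\mathbf 1^\top P\mathbf 1,$$

and $\gamma$ does not depend on $b$.

For $b=0$, set $x_{u,a,g}=x_o$ if $a=0$, and $x_{u,a,g}=-x_o$ otherwise. This has penalty zero, so $\mathrm{MC}(Y_0)=\gamma/4$.

**Lemma A.6.** *If $b$ has odd parity, then $\mathrm{SDP}_\triangle(Y_b)\le(\gamma-\eta q^{s+1})/4$, where $\eta>0$ depends only on $s$.*

*Proof.* First let $q=1$, and suppose a feasible $X$ has penalty zero. View the $x_i$ as unit vectors with Gram matrix $X$. Every squared linear form then vanishes as a vector.

We have $\|z\|^2=\langle z,x_o\rangle$ for each $z=z_{u,a}$. The triangle inequalities through $o$ give $\langle z,z'\rangle\ge0$ for any two such vectors. Since $\sum_az_{u,a}=x_o$, the vectors at one position are pairwise orthogonal. Also, $p_{f,\beta}=\sum_{a_f=\beta}z_{u,a}$ is the same at every position $u$ of $f$.

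Let hubs $u,v$ share strands $f,f'$. If their states $a,a'$ disagree on $f$, then

$$0\le\langle z_{u,a},z_{v,a'}\rangle\le\langle z_{u,a},p_{f,a'_f}\rangle=0,$$

and likewise for $f'$. Fix two bits, and let $r_u$ be the sum of the $z_{u,a}$ with these bits on $f,f'$. Define $r_v$ in the same way. Then $\langle r_u,r_v\rangle=\langle r_u,x_o\rangle=\|r_u\|^2$. By symmetry this also equals $\|r_v\|^2$, so $r_u=r_v$.

Hence $h_{uv,\beta}=\sum_{a_f+a_{f'}=\beta}z_{u,a}$ is the same whether computed at $u$ or at $v$. If $v'$ is the third hub, the parity at $u$ gives $h_{uv,\beta}=h_{uv',\beta+b_u}$. Going around the three hubs yields $h_{12,0}=h_{12,1}$. These two vectors are orthogonal and sum to $x_o$, a contradiction.

By compactness, the penalty for $q=1$ is at least some $\eta>0$. For general $q$, an assignment to all variables selects a principal submatrix of $X$ that is feasible for $q=1$. The total penalty is $q^{s+1}$ times the average penalty of these submatrices. ∎

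Let $G_b=Y_0\sqcup Y_b$, with separate variables in the two copies. The hard instance is $G=G_{1_1}$, where $1_u$ denotes the unit vector of hub $u$. We compare it with $G^+=Y_0\sqcup Y_0$. By the lemma,

$$\mathrm{SDP}_\triangle(G)\le\gamma/2-\eta q^{s+1}/4,\qquad\mathrm{MC}(G^+)=\gamma/2.\tag{3}$$

**Small tuples.** *Flipping* a strand $f$ between $u$ and $v$ adds one to $a_f$ at all its positions in the second copy. This is an isomorphism $G_b\to G_{b+1_u+1_v}$.

Let $\Gamma$ be generated by translations of the variables' values and by flips of strand sets with even degree at every hub. It acts on each $G_b$ and commutes with all flips. Call a vertex tuple *small* if the positions of its entries contain fewer than $3s$ variables in total. By the translations, every other tuple has an orbit of size at least $q^{3s}$.

A tuple *occupies* the positions of its entries in the second copy. A hub is *guarded* if an occupied window contains one of its variables. A strand is guarded if an occupied window consists of its private variables.

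A small tuple cannot occupy three pairwise disjoint windows. This has three consequences.

- At most two hubs are guarded.
- If exactly one hub is guarded, one of the two opposite strands is unguarded.
- If no hub is guarded, at most two strands are guarded.

An unguarded strand between unguarded hubs has no occupied position. Hence unguarded hubs exist, and any two are linked by a path of unoccupied strands.

Given a small tuple of $G^+$, choose an unguarded hub $u$. The tuple has no entry at $u$, so it is also a tuple of $G_{1_u}$, with the same edge weights among its entries. Flip a path from $u$ to hub 1 to obtain a tuple of $G$.

The resulting $\Gamma$-orbit does not depend on the path, since two paths differ by an element of $\Gamma$. It does not depend on $u$, since flipping unoccupied strands fixes the tuple. The same construction works in reverse.

We thus have a bijection between the orbits of small tuples in $G^+$ and in $G$. It preserves orbit sizes, since flips commute with $\Gamma$. It preserves positions, equalities and edge weights among entries. It also commutes with taking subtuples, because an unguarded hub stays unguarded.

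**The two runs agree.** Suppose a program without set pooling has cost below $q^{3s}$ on $G$. We claim that the following holds throughout the run.

- Every table is a disjoint union of copies of orbits of small tuples, with features constant on each orbit.
- On each orbit, every index map takes a fixed subtuple, with repetition and reordering allowed.
- The state on $G^+$ arises by replacing each orbit with its counterpart.

Initially this holds because an edge involves at most $s+1<3s$ variables. Message passing preserves it, since a map between orbits has constant fiber size, equal to the ratio of their sizes. Selection and concatenation clearly preserve it.

For deduplication, represent each key by the concatenation of its entries, tagged with the list of their orbits. This is a subtuple of the original row, so the claim persists.

Finally, consider the join of orbits $X_0,Y_0'$ over an orbit $Z_0$, and concatenate the two tuples of each row. On $G$ this gives a $\Gamma$-invariant set of size below $q^{3s}$, so all its tuples are small. The corresponding orbits lie in the join on $G^+$. They exhaust it, because both joins have $|X_0||Y_0'|/|Z_0|$ rows. This proves the claim.

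**The bound.** A returned number is the same on $G$ and $G^+$. If it is always an upper bound on $\mathrm{MC}$, it is at least $\gamma/2$.

Now let the program return $(y,\lambda)$. For $j=1,2$, let $A_j$ be the sum of $y$ over copy $j$, plus the multipliers of triangles with at least two vertices in copy $j$. On $G^+$, swapping the copies shows that $A_1=A_2$. By the claim, this also holds on $G$. Radial projection preserves the equality, because the copies have equal size.

Let $x$ be an optimal cut of the first copy, extended by zero. Then $x^\top T_\ell x\ge-1$ for triangles counted in $A_1$, and $x^\top T_\ell x=0$ for all others. After projection,

$$0\le x^\top\Big(\mathrm{Diag}(y)-L-\sum_\ell\lambda_\ell T_\ell\Big)x\le A_1-\gamma.$$

So the projected bound $(A_1+A_2)/4$ is at least $\gamma/2$. The theorem follows from (3), since $q^{3s}=\Theta(n^3)$ and $\|w\|_1=O(q^{s+1})$. ∎

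### A.6 Proof of Theorem 3.5

**Parts 1 and 2.** Let $d_i$ be the weighted degrees, $d=\sum_id_i$ and $p_i=d_i/d$. Let $\mathcal L$ be the normalized Laplacian, whose spectrum lies in $[0,2]$. Put $M(z)=\mathcal L-\mathrm{Diag}(z)$ and $\beta=\lceil\varepsilon^{-1}\log n\rceil$. We minimize

$$\Phi(z)=\langle p,z\rangle+\beta^{-1}\log\mathrm{tr}\exp(\beta M(z))\qquad\text{over }z\in[0,2]^n.$$

Complementary slackness gives $y_i^*=\sum_jw_{ij}(1-X^*_{ij})\in[0,2d_i]$. Taking $z_i=y_i^*/d_i$ shows that $\min\Phi\le4\,\mathrm{SDP}(G)/d+\varepsilon$.

The function $\Phi$ is convex, and its second derivative in direction $h$ is at most $\beta\|h\|_\infty^2$ [16]. Its gradient is $p-\rho$, where $\rho$ is the diagonal of $\exp(\beta M)$ divided by its trace. Suppose we can estimate each diagonal entry within a factor $1\pm O(\varepsilon)$. This gives $\hat\rho$ with $\|\hat\rho-\rho\|_1=O(\varepsilon)$.

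Run the Frank–Wolfe method [22]. At step $k$, set $v_i=2$ if $\hat\rho_i>p_i$ and $v_i=0$ otherwise. Then replace $z$ by $z+\alpha(v-z)$, where $\alpha=2/(k+2)$. The optimality gap $g_k$ satisfies

$$g_{k+1}\le(1-\alpha)g_k+O(\varepsilon)\alpha+2\beta\alpha^2.$$

By induction, $g_k\le O(\varepsilon)+8\beta/(k+2)$ for $k\ge1$. So $O(\beta/\varepsilon)$ steps give gap $O(\varepsilon)$.

At the end, let $\mu$ be $\beta^{-1}$ times the logarithm of twice the estimated trace. Then $\mu\ge\lambda_{\max}(M(z))$, so $y_i=d_i(z_i+\mu)$ is feasible. Moreover, $\sum_iy_i\le4\,\mathrm{SDP}(G)+O(\varepsilon)d$. Taking $X=I$ shows that $4\,\mathrm{SDP}(G)\ge d$, so rescaling $\varepsilon$ gives the stated ratio.

It remains to estimate the diagonal. Its entries are the squared row norms of $\exp(\beta M/2)$. Since $\|M\|\le2$, these norms are at least $\exp(-\beta)$. A Taylor polynomial of degree $O(\beta)$ therefore gives the required relative accuracy.

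For part 1, apply this polynomial to the identity matrix, stored on $V\times V$. Each multiplication by $M$ joins that table with $E$ and sums over the middle vertex. The tables have $O(n^2+ne)=O(ne)$ rows, and there are $O(\beta^2/\varepsilon)$ multiplications in total.

For part 2, apply the polynomial to $O(\varepsilon^{-2}\log(n/\varepsilon))$ independent Gaussian vectors instead, using fresh ones at each step. Chi-squared tail bounds and a union bound show that all estimates are accurate with probability at least $1-1/n$. Only the tables $V$, $E$ and $\star$ are used.

**Part 3.** Over $y\in\mathbb R^n$ and $\lambda\ge0$, minimize the smooth convex function

$$\sum_iy_i+\sum_\ell\lambda_\ell+n\mu(y,\lambda),\qquad\mu(y,\lambda)=\beta^{-1}\log\mathrm{tr}\exp\beta\Big(L+\sum_\ell\lambda_\ell T_\ell-\mathrm{Diag}(y)\Big).$$

Strong duality holds because $X=I$ is strictly feasible. So the infimum is at most $4\,\mathrm{SDP}_\triangle(G)+n\log n/\beta$. Adding $\mu(y,\lambda)$ to each $y_i$ gives a feasible dual solution whose bound is one quarter of the displayed objective.

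Choose $\beta$ large and run projected gradient descent, using Taylor polynomials of sufficiently high degree. Matrix products and multiplier updates use tables with $O(n^3)$ rows. After enough steps, the bound is within $\varepsilon$ of $\mathrm{SDP}_\triangle(G)$. ∎
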